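\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\eps}{\varepsilon}
\newcommand{\supC}{\mathrm{supC}}
\newcommand{\supCC}{\mathrm{supcC}}
\newcommand{\ol}{\overline}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{prob}[thm]{Problem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\title{On a Short Proof of Supremality in Coordination Control\\
of Discrete-Event Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Komenda, Masopust, and van Schuppen showed that, in their coordination control
scheme, the supremal conditionally controllable sublanguage of a conditionally
decomposable, not necessarily prefix-closed specification is the synchronous
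product of two local supervisors, provided that the projection of each of them
contains the supervisor of the coordinator. We give a short proof of this
theorem from the definitions. It does not use the existence of the supremal
conditionally controllable sublanguage, the controllability of nonconflicting
products, or the transitivity of controllability. Direct proofs of their
solvability criterion and of their theorem on a coordinator for
nonblockingness, which assumes the observer property, are also included.

\medskip\noindent
\emph{Keywords:} Discrete-event system, coordination control, conditional
controllability, supremal sublanguage.
\end{abstract}

\section{Introduction}

In coordination control, a plant made of synchronized subsystems is equipped
with a coordinator that takes part in all shared events. One supervisor acts on
the coordinator, and one acts on each subsystem composed with the supervised
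coordinator. A specification that these supervisors can achieve must be
conditionally controllable. If it is not, one looks for its largest
conditionally controllable sublanguage.

The scheme is due to \citet{KvS08}, and \citet{KMS12a} computed this sublanguage
for prefix-closed specifications under conditions on the projections. The main
result of \citet{KMS12b} for general specifications is their Theorem~15, which
is Theorem~6 of the journal version \citep{KMS15a}. It states that the
sublanguage is the product of the local supervisors whenever their projections
contain the supervisor of the coordinator. Its proof rests on an existence
theorem, on a lemma about the projections of the local supervisors, and on four
quoted lemmas, among them the controllability of nonconflicting products
\citep{Feng07} and the transitivity of controllability. \citet{KMS14} use these
two lemmas again to prove a variant for nonconflicting supervisors.
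\citet{KMS15b} deduce from transitivity that supervising the coordinator does not
affect local controllability. They obtain an immediate proof of one inclusion,
but for a relaxed notion of conditional controllability, and their supremality
theorem also assumes nonconflicting supervisors. An extension with a further
supervisor is stated in \citet[Theorem~3]{KMS16}.

In this paper, we prove the theorem, with its original definitions and
assumptions, without quoting any auxiliary result. The point is that
conditional controllability of a language $N$ only appears to involve plants
that depend on $N$: looking at a single uncontrollable event shows that they can
be replaced by the plants of the local supervisors. Every conditionally
controllable sublanguage is therefore contained in the product, and no supremal
element has to be constructed beforehand. The one-event argument is not new. It
occurs inside the proof by contradiction of the existence theorem in
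\citet[Theorem~13]{KMS12b}, and its conclusion is close to the observation of
\citet{KMS15b} mentioned above. The simplification is that one use of it replaces
the existence theorem, the product lemma, and the transitivity lemma together.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:synthesis} states
the control problem, gives the one-event argument, and reproves the solvability
criterion. The main proof is in Section~\ref{sec:supremal}; it depends on
Lemma~\ref{lem:plant} only. Section~\ref{sec:nonblocking} treats the coordinator
for nonblockingness, and Section~\ref{sec:conclusion} sums up.

\section{Preliminaries and definitions}\label{sec:prelim}

Let $E$ be a finite set of events and $E_u\subseteq E$ the set of uncontrollable
events. The set of prefixes of words of a language $X\subseteq E^*$ is denoted
by $\ol X$. A generator $G$ enters our arguments only through its generated
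language $L(G)$, which is prefix-closed and contains the empty word $\eps$, and
its marked language $L_m(G)\subseteq L(G)$.

For $E_j\subseteq E$, the \emph{projection} $P_j$ erases from a word all events
outside $E_j$. We write $P_{i+k}$ for the projection to $E_i\cup E_k$, so that
$P_kP_{i+k}=P_k$. Projections commute with each other, with unions, and with
prefix closure. The \emph{synchronous product} of $X_1\subseteq E_1^*$ and
$X_2\subseteq E_2^*$ is
\[
  X_1\|X_2=\{w\in(E_1\cup E_2)^*\mid P_1(w)\in X_1,\ P_2(w)\in X_2\}.
\]
The two languages are \emph{nonconflicting} if
$\ol{X_1\|X_2}=\ol{X_1}\|\ol{X_2}$. A product of generators generates and marks
the products of the respective languages.

A language $X$ is \emph{controllable} with respect to (wrt) a prefix-closed
language $H$ if $\ol XE_u\cap H\subseteq\ol X$. If $H\subseteq E_j^*$, only the
events of $E_j\cap E_u$ matter, so we need not mention local sets of
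uncontrollable events. It is clear from the definition that controllability
depends only on $\ol X$ and is preserved by unions. Hence $X\cap H$ has a
greatest sublanguage controllable wrt $H$, denoted by $\supC(X,H)$. Our proofs
do not require the languages to be regular.

A \emph{supervisor} $S$ for $G$ assigns to each $s\in L(G)$ a set $S(s)$ of
events of $G$ that contains all the uncontrollable ones. The language $L(S/G)$
consists of the words of $L(G)$ in which every prefix $sa$, with $a$ an event,
satisfies $a\in S(s)$. We put $L_m(S/G)=L(S/G)\cap L_m(G)$, and call $S$
\emph{nonblocking} if $\ol{L_m(S/G)}=L(S/G)$.

Now let $G_1$, $G_2$, $G_k$ be generators over $E_1$, $E_2$, $E_k$, with
$E=E_1\cup E_2\cup E_k$. The index $i$ always ranges over $\{1,2\}$. The
generators $G_1$ and $G_2$ are \emph{conditionally independent} wrt the
coordinator $G_k$ if every event that occurs in each of $L(G_1\|G_2)$, $L(G_1)$,
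and $L(G_2)$ also occurs in $L(G_k)$. A language $K$ is \emph{conditionally
decomposable} if $K=P_{1+k}(K)\|P_{2+k}(K)$.

\section{Coordination control synthesis}\label{sec:synthesis}

The problem and the definitions of this section are those of \citet{KMS12b}.

\begin{prob}\label{prob}
Let $G_1$ and $G_2$ be conditionally independent wrt $G_k$, and let
$K\subseteq L_m(G_1\|G_2\|G_k)$ be such that $K$ and $\ol K$ are conditionally
decomposable. Find nonblocking supervisors $S_k$, $S_1$, $S_2$ for which the
languages
\[
  X_k=L_m(S_k/G_k),\qquad X_{i+k}=L_m\bigl(S_i/[G_i\|(S_k/G_k)]\bigr)
\]
satisfy $X_k\subseteq P_k(K)$, $X_{i+k}\subseteq P_{i+k}(K)$, and
$X_{1+k}\|X_{2+k}=K$. \hfill$\diamond$
\end{prob}

An event of $E_1\cap E_2$ that occurs in $K$ occurs in $L(G_1\|G_2)$, $L(G_1)$,
and $L(G_2)$. Thus, by conditional independence,
\begin{equation}\label{eq:shared}
  \text{every event of $E_1\cap E_2$ that occurs in $K$ belongs to $E_k$.}
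\end{equation}

\subsection{Conditional controllability}

\begin{defn}\label{def:cc}
A language $N\subseteq L(G_1\|G_2\|G_k)$ is \emph{conditionally controllable} if
\begin{enumerate}
  \item[(a)] $P_k(N)$ is controllable wrt $L(G_k)$, and
  \item[(b)] $P_{i+k}(N)$ is controllable wrt $L(G_i)\|\ol{P_k(N)}$, for
  $i=1,2$.
\end{enumerate}
\end{defn}

Once (a) holds, the plant in (b) can be enlarged freely in its second factor, up
to $L(G_k)$.

\begin{lem}\label{lem:plant}
Let $N$ satisfy {\rm(a)}, and let $H$ be a prefix-closed language with
$P_k(N)\subseteq H\subseteq L(G_k)$. Then {\rm(b)} holds if and only if
$P_{i+k}(N)$ is controllable wrt $L(G_i)\|H$, for $i=1,2$.
\end{lem}

\begin{proof}
Let $s\in\ol{P_{i+k}(N)}$ and $u\in E_u$. Then $P_k(s)\in\ol{P_k(N)}$, and
$P_k(su)$ is $P_k(s)$ or $P_k(s)u$. By (a), $P_k(su)$ lies in $H$ if and only if
it lies in $\ol{P_k(N)}$. So the two plants contain the same words $su$.
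\end{proof}

\subsection{Existence of supervisors}

A nonempty language $K$ is \emph{conditionally closed} if
\[
  P_k(K)=\ol{P_k(K)}\cap L_m(G_k)
  \quad\text{and}\quad
  P_{i+k}(K)=\ol{P_{i+k}(K)}\cap\bigl(L_m(G_i)\|P_k(K)\bigr),\quad i=1,2.
\]
The next criterion explains the role of Definition~\ref{def:cc} and is not used
later. Its proof follows the original one, except that it does not represent
supervisors by automata or distribute projections over products.

\begin{thm}[{\citealp[Theorem~12]{KMS12b}}]\label{thm:synthesis}
Problem~\ref{prob} has a solution if and only if $K$ is conditionally
controllable and conditionally closed.
\end{thm}

\begin{proof}
A nonblocking closed loop marks some word, so both statements fail for
$K=\emptyset$. Let $K\neq\emptyset$. The equality $X_{1+k}\|X_{2+k}=K$ implies
$P_{i+k}(K)\subseteq X_{i+k}$ and $P_k(K)\subseteq P_k(X_{1+k})\subseteq X_k$.
Since $K$ is conditionally decomposable, the requirements of the problem are
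therefore equivalent to $X_k=P_k(K)$ and $X_{i+k}=P_{i+k}(K)$. For every
nonblocking $S_k$ with $X_k=P_k(K)$, the plant of $S_i$ generates
$L(G_i)\|\ol{P_k(K)}$ and marks $L_m(G_i)\|P_k(K)$. We are left with three
separate monolithic problems. Their solvability conditions, given by
Lemma~\ref{lem:RW}, are exactly conditional controllability and conditional
closedness.
\end{proof}

\section{Supremal conditionally controllable sublanguages}\label{sec:supremal}

We write $\supCC(K)$ for the greatest conditionally controllable sublanguage of
$K$; its existence is not assumed. The supervisor of the coordinator and the two
local supervisors are given by the languages
\begin{equation}\tag{$*$}\label{eq:sup}
  \boxed{
  \begin{aligned}
    \supC_k     &= \supC\bigl(P_k(K),\,L(G_k)\bigr),\\
    \supC_{i+k} &= \supC\bigl(P_{i+k}(K),\,L(G_i)\|\ol{\supC_k}\bigr),
                   \qquad i=1,2.
  \end{aligned}}
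\end{equation}

\begin{thm}[{\citealp[Theorem~15]{KMS12b}}]\label{thm:main}
Under the assumptions of Problem~\ref{prob}, suppose that
$\supC_k\subseteq P_k(\supC_{i+k})$ for $i=1,2$. Then $\supCC(K)$ exists and
equals $M=\supC_{1+k}\|\supC_{2+k}$.
\end{thm}

\begin{proof}
Let $N\subseteq K$ be conditionally controllable. By (a),
$P_k(N)\subseteq\supC_k$. Hence $P_{i+k}(N)$ is contained in
$L(G_i)\|\ol{\supC_k}$, and it is controllable wrt this plant by
Lemma~\ref{lem:plant}. Thus $P_{i+k}(N)\subseteq\supC_{i+k}$ for $i=1,2$, that is,
$N\subseteq M$.

As $M\subseteq P_{1+k}(K)\|P_{2+k}(K)=K$, it remains to show that $M$ is
conditionally controllable. By the hypothesis and \eqref{eq:sup},
\[
  \supC_k\subseteq P_k(\supC_{i+k})\subseteq\ol{\supC_k}\cap P_k(K).
\]
The middle language has the same prefix closure as $\supC_k$, so it is
controllable wrt $L(G_k)$, and it equals $\supC_k$ by maximality. Hence every
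$x\in\supC_{1+k}$ has a partner $y\in\supC_{2+k}$ with $P_k(x)=P_k(y)$, and vice
versa. Write $x=x_0a_1x_1\cdots a_mx_m$ and $y=y_0a_1y_1\cdots a_my_m$, where
$a_1\cdots a_m=P_k(x)$. By \eqref{eq:shared}, $P_{2+k}$ erases every $x_j$ and
$P_{1+k}$ erases every $y_j$, so the word
\begin{equation}\label{eq:merge}
  w=x_0y_0\,a_1\,x_1y_1\cdots a_m\,x_my_m
\end{equation}
projects to $x$ and to $y$ and belongs to $M$. Therefore $P_{i+k}(M)=\supC_{i+k}$
and $P_k(M)=\supC_k$, and (a) and (b) hold for $M$ by \eqref{eq:sup}.
\end{proof}

The computation of the projections of $M$ follows the original proof. In it, the
displayed chain of inclusions takes the place of Lemma~14 of \citet{KMS12b}, and
the usual interleaving \eqref{eq:merge} is all that is needed of their Lemma~26.
Their Theorem~13 and Lemmas~24, 25, and~27 are replaced by
Lemma~\ref{lem:plant} and the first paragraph of the proof. Conditional
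decomposability of $\ol K$ is not used.

\begin{rem}
The general existence theorem \citep[Theorem~13]{KMS12b} also follows from
Lemma~\ref{lem:plant}. Taking $H=L(G_k)$, a language $N\subseteq K$ is
conditionally controllable if and only if its three projections are controllable
wrt the fixed plants $L(G_k)$ and $L(G_i)\|L(G_k)$. Each of these conditions is
preserved by unions.
\end{rem}

\begin{rem}
The same argument gives the extension stated in \citet[Theorem~3]{KMS16}. Let
$D=\supC\bigl(P_k(\supC_{1+k})\cap P_k(\supC_{2+k}),L(G_k)\bigr)$, and replace the
inclusions assumed in Theorem~\ref{thm:main} by the assumption that
$\supC_{i+k}$ and $D$ are nonconflicting, for $i=1,2$. Then $\supCC(K)=M\|D$.
Indeed, the first paragraph of the proof still gives
$P_{i+k}(N)\subseteq\supC_{i+k}$, whence $P_k(N)\subseteq D$ and
$N\subseteq M\|D$. By \eqref{eq:merge}, the projections of $M\|D\subseteq K$ are
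$D$ and $\supC_{i+k}\|D$. The first satisfies (a). The second has the prefix
closure $\ol{\supC_{i+k}}\|\ol D$, which is controllable wrt $L(G_i)\|\ol D$ by
\eqref{eq:sup}, because $D\subseteq\supC_k$.
\end{rem}

The local supervisors in Theorem~\ref{thm:main} may conflict. The theorem is
therefore not a special case of \citet[Theorem~4]{KMS14} or of
\citet[Corollary~14]{KMS15b}. To see this, we realize the conflicting pair of
\citet[Example~1]{KMS12b} as a pair of local supervisors.

\begin{exmp}\label{ex}
Let $E_i=\{a_i,b_i,u_i,a,b\}$, $E_k=\{a,b\}$, and $E_u=\{u_1,u_2\}$. Take
generators with all states marked and with
\[
  L(G_i)=\ol{\{a_ia,\ a_ibu_i,\ b_iau_i,\ b_ib\}},\qquad L(G_k)=\{\eps,a,b\}.
\]
Let $K=K_1\|K_2$, where $K_i=\{a_i,b_i\}\{a,b\}\subseteq E_i^*$. Then
$P_{i+k}(K)=K_i$ and $\ol K=\ol{K_1}\|\ol{K_2}$. We have $\supC_k=\{a,b\}$ and
$\supC_{i+k}=\{a_ia,b_ib\}$, so Theorem~\ref{thm:main} applies. The word $a_1b_2$
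lies in $\ol{\supC_{1+k}}\|\ol{\supC_{2+k}}$ but not in $\ol M$.
\hfill$\triangleleft$
\end{exmp}

\section{Coordinator for nonblockingness}\label{sec:nonblocking}

Conflicts such as that of Example~\ref{ex} are removed by a second coordinator.
The projection $P_0$ is an \emph{$X$-observer} if, whenever $s\in\ol X$ and
$P_0(s)t\in P_0(X)$, there is a word $v$ with $sv\in X$ and $P_0(v)=t$.

Theorem~20 of \citet{KMS12b} is the case $L_0=P_0(L_1)\|P_0(L_2)$ of the next
statement, where $P_0(L_i)$ is taken over $E_i\cap E_0$. It is proved there by
repeated use of the nonconflict criterion of \citet{PCL06}, together with the
preservation of the observer property under products. Lifting a continuation
through observers is the standard technique behind such results, cf.\
\citet{PCL06} and the coordinators of \citet{FW08}. Here one direct use of it is
enough.

\begin{thm}\label{thm:nonblocking}
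Let $L_i\subseteq E_i^*$ and $E_1\cap E_2\subseteq E_0\subseteq E_1\cup E_2$, and
let $P_0$ be an $L_i$-observer, for $i=1,2$. Then every
$L_0\subseteq P_0(L_1)\|P_0(L_2)$ satisfies
$\ol{L_1\|L_2\|L_0}=\ol{L_1}\|\ol{L_2}\|\ol{L_0}$.
\end{thm}

\begin{proof}
The right-hand side is prefix-closed and contains $L_1\|L_2\|L_0$, so it contains
the left-hand side. Conversely, let $s$ belong to the right-hand side, and choose
$t=a_1\cdots a_m$ with $P_0(s)t\in L_0$. Applying $P_i$ gives
$P_0(P_i(s))P_i(t)\in P_0(L_i)$. By the observer property, there is $v_i$ with
$P_i(s)v_i\in L_i$ and $P_0(v_i)=P_i(t)$. Write
\[
  v_1=x_0P_1(a_1)x_1\cdots P_1(a_m)x_m,\qquad
  v_2=y_0P_2(a_1)y_1\cdots P_2(a_m)y_m,
\]
with $x_j\in(E_1\setminus E_0)^*$ and $y_j\in(E_2\setminus E_0)^*$. Since
$E_1\cap E_2\subseteq E_0$, the word $w$ of \eqref{eq:merge} satisfies
$P_i(w)=v_i$ and $P_0(w)=t$. Thus $sw\in L_1\|L_2\|L_0$.
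\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have derived the supremality theorem of \citet{KMS12b} from the definitions.
The product of the local supervisors always contains every conditionally
controllable sublanguage of the specification, by an argument about one
uncontrollable event. The inclusions $\supC_k\subseteq P_k(\supC_{i+k})$ serve
only to make the three supervisors the projections of this product. We have not
addressed the computation of $\supCC(K)$ for arbitrary non-prefix-closed
specifications.

\section*{Auxiliary results}

The following classical fact is needed only for Theorem~\ref{thm:synthesis}.

\begin{lem}[\citealp{RW87}]\label{lem:RW}
For a nonempty language $X$, there is a nonblocking supervisor $S$ with
$L_m(S/G)=X$ if and only if $X$ is controllable wrt $L(G)$ and
$X=\ol X\cap L_m(G)$.
\end{lem}

\begin{proof}
If $S$ exists, then $L(S/G)=\ol X$, and both conditions follow from the
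definition of the closed loop. Conversely, let $S(s)$ consist of the
uncontrollable events of $G$ and the events $a$ with $sa\in\ol X$. Since
$\eps\in\ol X\subseteq L(G)$, controllability gives $L(S/G)=\ol X$ by induction
on the length of words. Hence $L_m(S/G)=X$ and $S$ is nonblocking.
\end{proof}

\end{document}
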